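# A Rounding Proof of Sample Average Convergence for Lot-sizing with a Bounded Number of Setups

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lot-sizing, Two-stage Stochastic Programming, Sample Average Approximation, Rounding.

**Abstract:** De Saint Germain, Leclère and Meunier showed that the sample average approximation of their two-stage lot-sizing program is consistent, in value and in first-week decisions. Their proof combines three general theorems of stochastic programming with subgaussian estimates. We give a short proof based on one observation: rounding down a whole production plan keeps it feasible and barely changes its cost, whatever the demand. The only probabilistic tool is the strong law of large numbers for real random variables. We assume independent, identically distributed scenarios and a demand with finite expectation. The tail condition in the original statement on near-optimal solutions is not needed.

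## 1 INTRODUCTION

A production line has a limited weekly capacity and can handle only a few distinct references each week. Its manager must commit to this week's production before seeing the demand. A model of this situation was introduced in (de Saint Germain et al., 2018), together with a two-stage relaxation solved on sampled scenarios. The main theoretical result of that paper, its Proposition 1, has three parts. As the sample grows, (i) the optimal value converges, (ii) limit points of optimal decisions are optimal, and (iii) under a subgaussian condition on the demand, near-optimal decisions of the sampled program are near-optimal for the relaxation with high probability.

The original proof works with the recourse function, that is, the least cost for a given first decision and a given demand. It applies a uniform law of large numbers, a consistency theorem and a large deviation theorem (Shapiro et al., 2009, Theorems 7.48, 5.3 and 5.18), the last one after a lemma on subgaussian tails. The shortest route we know through existing arguments has four steps:

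1. exchange minimization and expectation (Rockafellar and Wets, 1998, Theorem 14.60);
2. check that the recourse function is continuous and dominated;
3. obtain uniform convergence by covering the first-stage set, as in (Jennrich, 1969);
4. transfer this convergence to values and near-optimal solutions by a classical inequality, recently restated in (Nguyen et al., 2026, Theorem 4.1).

The present note replaces the first three steps by a single rounding lemma and the ordinary strong law. We round the decisions of *both* stages at once, so that the law of large numbers is applied only to minima of finitely many explicit functions. All three parts then follow from the inequality of the fourth step, with no separate concentration argument for (iii). A fact about linear programs is used at the very end, only to extend an optimal first-week decision to the later weeks.

Discretization itself is an old idea. The case of a finite first-stage set is treated in (Kleywegt et al., 2002), which is the closest model for our argument, and the first stage is discretized in (Charikar et al., 2005) and (Shapiro et al., 2009, Chapter 5). Our contribution is the shorter proof obtained by rounding whole plans. We claim no new general theorem on sampling.

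## 2 PROBLEM FORMULATION AND MODEL

We recall the model of (de Saint Germain et al., 2018). There are a finite set $\mathcal R$ of references and $n=T-t+1$ remaining weeks $t,\dots,T$. The weekly capacity is $1$, and at most $N\ge1$ references can be produced in a week. Reference $r$ has a known initial inventory $s^r_{t-1}\in\mathbb R$ and a unit holding cost $h^r>0$. The unit backorder cost is $\gamma>0$.

Throughout, $\|\cdot\|$ is the $\ell_1$-norm. The demand $\mathbf d=(\mathbf d^r_{t'})_{t'\ge t,\,r\in\mathcal R}$ is a random vector with $\mathbb E\|\mathbf d\|<\infty$. Its entries may be dependent, and may be negative.

For a realization $d$ of the demand, the productions $q$, setups $x$, inventories $\tilde s$ and backorders $b$ must satisfy, for all $t'\in\{t,\dots,T\}$ and $r\in\mathcal R$,

$$
\begin{gathered}
\tilde s^r_{t'}-b^r_{t'}=s^r_{t-1}+\sum_{u=t}^{t'}(q^r_u-d^r_u),\\
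\sum_{r'\in\mathcal R}q^{r'}_{t'}\le1,\qquad q^r_{t'}\le x^r_{t'},\qquad\sum_{r'\in\mathcal R}x^{r'}_{t'}\le N,\\
x^r_{t'}\in\{0,1\},\qquad q^r_{t'},\ \tilde s^r_{t'},\ b^r_{t'}\ge0.
\end{gathered}\tag{1}
$$

The cost is $\sum_{t',r}(h^r\tilde s^r_{t'}+\gamma b^r_{t'})$. Two programs are built on these constraints.

- In **(2SA)**, the production and setups of week $t$ are deterministic, and the other variables are Borel functions of the whole vector $\mathbf d$. The expected cost is minimized.
- In **(2SA-$m$)**, the scenarios are the first $m$ terms of a sequence $\mathbf d^{(1)},\mathbf d^{(2)},\dots$ of independent copies of $\mathbf d$. The production and setups of week $t$ are common to all scenarios, and the other variables are chosen scenario by scenario. The average cost is minimized.

We denote their optimal values by $v$ and $v_m$. A feasible solution is *$\varepsilon$-optimal* if its objective exceeds the optimal value by at most $\varepsilon$. Let $Q^\varepsilon$ be the set of week-$t$ productions of $\varepsilon$-optimal solutions of (2SA), and let $Q^\delta_m$ be the corresponding set for $\delta$-optimal solutions of (2SA-$m$).

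## 3 FOCUS ON A SINGLE SCENARIO

Only the productions matter. Setups are free, and a weekly production is compatible with some setups exactly when it belongs to the compact set

$$
Q=\{q\in\mathbb R_+^{\mathcal R}:\ \|q\|\le1\text{ and $q$ has at most $N$ positive entries}\}.
$$

Call $p=(q_t,\dots,q_T)\in Q^n$ a *plan*. Given a plan, the cheapest $\tilde s$ and $b$ are the positive and negative parts of the right-hand side of the equation in (1). The cost of the plan is therefore

$$
c(p,d)=\sum_{t'=t}^T\sum_{r\in\mathcal R}\varphi^r\Big(s^r_{t-1}+\sum_{u=t}^{t'}(q^r_u-d^r_u)\Big),\qquad\varphi^r(s)=\max\{h^rs,-\gamma s\}.
$$

Each entry of $p$ or of $d$ occurs in at most $n$ terms. With $L=n\max\{\gamma,\max_rh^r\}$, we get

$$
|c(p,d)-c(p',d')|\le L\|p-p'\|+L\|d-d'\|.\tag{2}
$$

In particular, $c(p,\mathbf d)$ is integrable.

For an integer $k\ge1$, let $A_k$ be the finite set of points of $Q$ whose entries are multiples of $1/k$. Let $\lfloor\cdot\rfloor$ round each entry of a vector down to a multiple of $1/k$. Rounding down uses no extra capacity and no extra setup, so $\lfloor p\rfloor\in A_k^n$ for every plan $p$. Since a plan has at most $nN$ positive entries, (2) gives

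$$
|c(p,d)-c(\lfloor p\rfloor,d)|\le\eta_k:=\frac{LnN}{k}\qquad\text{for all }p\in Q^n\text{ and all }d.\tag{3}
$$

## 4 METHOD

We prove the following statement.

**Proposition 1.** *Assume that $\mathbb E\|\mathbf d\|<\infty$ and that the scenarios are independent copies of $\mathbf d$. Almost surely, the following three properties hold.*

*(i) $v_m\to v$ as $m\to\infty$.*

*(ii) For each $m$, let $(\hat q_m,\hat x_m)$ be the week-$t$ production and setups of any optimal solution of* (2SA-$m$). *Every limit point of this sequence is the week-$t$ decision of an optimal solution of* (2SA).

*(iii) For all $\varepsilon>\delta\ge0$, we have $Q^\delta_m\subseteq Q^\varepsilon$ for every large enough $m$.*

*Consequently, for $\varepsilon>\delta\ge0$ and $\alpha\in(0,1)$, we have $\mathbb P(Q^\delta_m\subseteq Q^\varepsilon)>1-\alpha$ for every large enough $m$.*

This contains Proposition 1 of (de Saint Germain et al., 2018). There, part (iii) is the last sentence above, stated for $\delta>0$ and under the extra condition that $\mathbb E[e^{u\|\mathbf d\|}]\le Ce^{Ku^2}$ for some $C,K$ and all real $u$.

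Write a plan as $(q,z)$, where $q\in Q$ is the production of week $t$ and $z\in Q^{n-1}$ is its *completion* (empty if $n=1$). With $q$ fixed, the values of the two programs are

$$
f(q)=\inf_{z(\cdot)\text{ Borel}}\mathbb E\big[c(q,z(\mathbf d),\mathbf d)\big],\qquad f_m(q)=\min_{z_1,\dots,z_m}\frac1m\sum_{i=1}^mc(q,z_i,\mathbf d^{(i)}),
$$

so that $v=\inf_Qf$ and $v_m=\inf_Qf_m$. The set of completions does not depend on $q$, so $f$ and $f_m$ are $L$-Lipschitz by (2).

For $a\in A_k$, set

$$
G_{k,a}(d)=\min_{z\in A_k^{n-1}}c(a,z,d),\qquad g_k(a)=\mathbb E[G_{k,a}(\mathbf d)],\qquad g_{k,m}(a)=\frac1m\sum_{i=1}^mG_{k,a}(\mathbf d^{(i)}).
$$

As a minimum of finitely many integrable random variables, $G_{k,a}(\mathbf d)$ is integrable. The proof rests on one lemma.

**Lemma 2.** *For all $k,m\ge1$ and $q\in Q$,*

$$
|f(q)-g_k(\lfloor q\rfloor)|\le\eta_k\qquad\text{and}\qquad|f_m(q)-g_{k,m}(\lfloor q\rfloor)|\le\eta_k.
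$$

*Proof.* Put $a=\lfloor q\rfloor$. By (3), every completion $z$ satisfies $c(q,z,d)\ge G_{k,a}(d)-\eta_k$. Now order the finite set $A_k^{n-1}$ and let $z(d)$ be its first element attaining $G_{k,a}(d)$. This choice is Borel, since it compares finitely many continuous functions. The plan $(q,z(d))$ rounds to $(a,z(d))$, so (3) gives $c(q,z(d),d)\le G_{k,a}(d)+\eta_k$. Taking expectations in these two bounds yields the first inequality, and averaging them over the sample yields the second. □

*Proof of Proposition 1.* By the strong law of large numbers, almost surely $g_{k,m}(a)\to g_k(a)$ for all the countably many pairs $(k,a)$. Fix such an outcome. By Lemma 2, for every $k$,

$$
\Delta_m:=\sup_{q\in Q}|f_m(q)-f(q)|\le2\eta_k+\max_{a\in A_k}|g_{k,m}(a)-g_k(a)|.
$$

Letting $m\to\infty$ and then $k\to\infty$ shows that $\Delta_m\to0$. Since $|v_m-v|\le\Delta_m$, this proves (i).

Every $q\in Q^\delta_m$ satisfies

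$$
f(q)\le f_m(q)+\Delta_m\le v_m+\delta+\Delta_m\le v+\delta+2\Delta_m.\tag{4}
$$

Once $2\Delta_m<\varepsilon-\delta$, this gives $f(q)<v+\varepsilon$, and hence $q\in Q^\varepsilon$. This proves (iii). The final assertion follows because almost sure convergence implies convergence in probability.

Let $(q,x)$ be a limit point as in (ii). It satisfies the production and setup constraints of week $t$, which define a closed set. Inequality (4) with $\delta=0$ and the continuity of $f$ give $f(q)=v$. Thus $(q,x)$ is an optimal first-week decision.

It remains to extend it to the later weeks, that is, to check that the infimum defining $f(q)$ is attained. For each of the finitely many admissible choices of later setups, minimizing the cost under (1) is a feasible linear program, bounded below by $0$, in which $d$ enters only the right-hand side. In standard form, such a program has an optimal basic solution, and each basis gives a solution that is affine in $d$. So one finite list of affine functions of $d$ contains, for every $d$, a cheapest feasible completion of $q$. Taking the first cheapest feasible member of the list is a Borel rule that is optimal in every scenario. □

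**Remark.** The last paragraph applies to every $q\in Q$. It shows that $f(q)=\mathbb E[\min_zc(q,z,\mathbf d)]$, which is the definition of $f$ in (de Saint Germain et al., 2018), and that $Q^\varepsilon=\{f\le v+\varepsilon\}$. It follows that $\{Q^\delta_m\subseteq Q^\varepsilon\}$ is a measurable event. Indeed, the inclusion fails exactly when $\min_{C_j}f_m\le v_m+\delta$ for one of the nonempty compact sets $C_j=\{f\ge v+\varepsilon+1/j\}$, $j\ge1$, and both sides are continuous in the sample by (2).

**Remark.** The strong law cannot be avoided, because it is a special case of (i). Take one reference, one week, no initial inventory, $\gamma=1$ and $\mathbf d=1+\xi$, with $\xi\ge0$ integrable. Then $v=\mathbb E[\xi]$ and $v_m$ is the sample mean of $\xi$.

## 5 CONTROLLING THE SAMPLE SIZE

This section is not needed for Proposition 1. The large deviation theorem used in the original proof also provides an exponential rate in (iii), and we show that this rate is not lost.

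We use Hoeffding's inequality (Hoeffding, 1963): for $u>0$, the mean of $m$ independent copies of a variable $Y\in[-B,B]$ is at most $\mathbb E[Y]-u$ with probability at most $\exp(-mu^2/(2B^2))$. As in (Kleywegt et al., 2002), we work with differences of costs. Sharp rates for general Lipschitz objectives, obtained by chaining, can be found in (Cheng et al., 2026).

**Proposition 3.** *Under the assumptions of Proposition 1, let $\varepsilon>\delta\ge0$, $\theta=\varepsilon-\delta$ and $k=\lceil8LnN/\theta\rceil$. For every $m\ge1$,*

$$
\mathbb P(Q^\delta_m\not\subseteq Q^\varepsilon)\le(1+k|\mathcal R|)^N\exp\Big(-\frac{m\theta^2}{32L^2}\Big).
$$

*Proof.* A point of $A_k$ is described by $N$ slots, each of which is empty or holds a reference and one of $k$ positive levels. Hence $|A_k|\le(1+k|\mathcal R|)^N$.

Let $a^*$ minimize $g_k$ on $A_k$. By (2), $|G_{k,a}-G_{k,a^*}|\le L\|a-a^*\|\le2L$ for every $a\in A_k$. By Hoeffding's inequality and a union bound, outside an event whose probability is at most the stated bound,

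$$
g_k(a)-g_k(a^*)<g_{k,m}(a)-g_{k,m}(a^*)+\theta/2\qquad\text{for all }a\in A_k.
$$

Assume that this holds, and let $q\in Q^\delta_m$ and $a=\lfloor q\rfloor$. Since $f_m(q)\le f_m(a^*)+\delta$, Lemma 2 gives $g_{k,m}(a)-g_{k,m}(a^*)\le\delta+2\eta_k$. It also gives $f(q)\le g_k(a)+\eta_k$ and $v\ge g_k(a^*)-\eta_k$. As $\eta_k\le\theta/8$, we obtain

$$
f(q)-v<\delta+4\eta_k+\theta/2\le\varepsilon,
$$

so $q\in Q^\varepsilon$. □

## 6 CONCLUSION

For independent scenarios and an integrable demand, the convergence of (2SA-$m$) to (2SA) follows from rounding down production plans and applying the strong law of large numbers. The bound on the number of setups makes the program hard to solve, but it causes no difficulty here, since producing less never violates it. The same rounding gives a sample size for near-optimal decisions that does not depend on the law of the demand. These results concern the two-stage relaxation only. They do not bound the gap between this relaxation and the original multistage problem.
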